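# Warm-Starting Beyond Discrete Convexity: Faster Algorithms for Weighted Linear Matroid and Delta-Matroid Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue and Oki (2022) showed that a problem with an L-convex dual can be warm-started at the cost of one local optimization per unit of $\ell_\infty$-error in a predicted potential. We prove a bound of this form for weighted linear matroid parity and, more generally, for minimum-weight matching under a linear delta-matroid constraint, where no such dual is known. Our warm start is a *sketch*: a truncated skew-symmetric matrix whose entries decay along an ultrametric. Letting each weight scale warm-start the next gives a randomized algorithm with running time $\tilde O(rn^\omega\log W)$ for $n$ elements, rank $r$, and integer weights at most $W$. This improves on the $O(rn^3)$ bound of Iwata and Kobayashi for weighted linear matroid parity whenever $\log W\le n^{0.62}$. The same bound holds for delta-matroids and for arbitrarily dense graphs of allowed pairs. Given a preprocessed prediction of the weights, $W$ is replaced with its $\ell_\infty$-error.

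## 1 Introduction

When similar instances are solved repeatedly, work done on earlier ones can shorten the next computation. Dinitz et al. [5] made this precise for bipartite matching. Sakaue and Oki [18] traced the phenomenon to discrete convexity: steepest descent on an L-convex function takes a number of steps proportional to the $\ell_\infty$-error of its starting point. They identified two limitations of their framework. It needs L- or L$^\natural$-convexity, and it gives no worst-case bounds in general.

Weighted linear matroid parity is a natural test for both. It contains weighted non-bipartite matching and weighted linear matroid intersection, and its polynomial solvability remained open for over three decades. Iwata and Kobayashi [12] settled it with an intricate primal-dual algorithm that takes $O(rn^3)$ time on an $r\times n$ matrix. Algebraic algorithms can use fast matrix multiplication, but they depend linearly on the largest weight [3, 14]. We therefore ask: *can an algebraic algorithm be warm-started without a convex dual, and can this improve its worst-case running time?*

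**Our contribution** is a positive answer to both questions. We associate a potential $y(w)$ with each weight vector $w$ and introduce sketches, which record all nearly optimal solutions. We show that a sketch can be moved to larger weights in $\tilde O(n^\omega)$ time per unit of precision, and that the precision consumed is the $\ell_\infty$-distance between the potentials (Theorem 1). Here $O(n^\omega)$ is the cost of one unweighted instance [14], so this parallels the bound of [18]. Doubling the weights doubles the precision for free, which yields the results in Table 1 (Theorem 2).

**Table 1.** Time to find an optimal solution, for $W\ge2$ and matrix multiplication exponent $\omega<2.372$. Given a preprocessed prediction $\hat w$, our $\log W$ becomes $\log(\|w-\hat w\|_\infty+2)$.

| Weighted problem | Previous work | This paper |
|---|---|---|
| Linear matroid parity | $O(rn^3)$ [12]; $\tilde O(Wnr^\omega)$ [3] | $\tilde O(rn^\omega\log W)$ |
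| Linear matroid matching with $m$ edges | $O(rm^3)$ [12]; $\tilde O(Wmr^\omega)$ [3] | $\tilde O(rn^\omega\log W)$ |
| Linear delta-matroid parity and intersection | $\tilde O(Wn^{\omega+1})$ [14] | $\tilde O(n^{\omega+1}\log W)$ |

The difficulty is that a Pfaffian involves cancellations that truncation destroys. We show that truncation is harmless relative to a suitable ultrametric, whose balls play the role of blossoms. We find this ultrametric by greedily adding pairs that leave the potential unchanged. The algorithm uses no augmenting paths.

### 1.1 Related work

**Theoretically fast algorithms.** Pseudo-polynomial algorithms based on Pfaffians go back to [1]. Unweighted linear matroid parity is solvable in $O(nr^{\omega-1})$ randomized time [3]; see [9] for recent combinatorial work. Linear delta-matroid parity was solved in [7], and matching under delta-matroid constraints was studied in [13]. Koana and Wahlström [14] gave pseudo-polynomial algorithms for the weighted case.

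Closest to our method is the cost-scaling algorithm of Hirai and Ikeda [11] for noncommutative determinants. We borrow their scheme of substituting $t^2$ for $t$ and then truncating. Their analysis uses discrete convexity and does not cover matroid parity, for which they propose developing a scaling algorithm.

Three other ideas have earlier sources. Deriving blossoms from the weights of near-perfect matchings appears in [4]. Adding harmless pairs to expose structure is familiar from proofs of unweighted min–max theorems [15, 6]. Recursing on submatrices to batch low-rank updates follows Harvey [10].

**Algorithms with predictions.** The framework of [18] has been extended to distances from sets of optimal solutions [19] and to M-convex minimization [17]. Both extensions remain within discrete convex analysis.

## 2 Preliminaries

Let $(V,E)$ be a simple graph. Let $Q$ be an alternating matrix (skew-symmetric with zero diagonal) over a field $\mathbb K$, indexed by a disjoint union $V\cup U$ of size $n$. A set $X\subseteq V$ is *feasible* if $Q[X\cup U]$ is nonsingular. Such set families are exactly the linear delta-matroids [14]. Let $r$, with $2\le r\le n$, be a given upper bound on the size of feasible sets. A matching is *feasible* if its vertex set is. Given $w\in\{0,\dots,W\}^E$, we seek a feasible matching of minimum weight.

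Running times count operations in $\mathbb K$ and on integers of $O(\log(n+W))$ bits. We fix $\omega\ge2$ such that matrices can be multiplied in $O(n^\omega)$ time. The notation $\tilde O$ hides powers of $\log n$.

**Assumption 1.** A feasible matching exists. We can sample uniformly from a set $S\subseteq\mathbb K\setminus\{0\}$ of size at least $n^C\log(W+2)$, for a sufficiently large constant $C$.

If $\mathbb K$ is too small, we work in an extension field.

Let $F=\mathbb K((t))$. For $a\in F$, let $\operatorname{val}a$ be its lowest exponent and let $|a|=2^{-\operatorname{val}a}$. For a polynomial $\Pi$ over $F$ in further indeterminates, $|\Pi|$ is the largest absolute value of a coefficient. This is multiplicative, so it extends to rational functions. It satisfies $|\Pi+\Pi'|\le\max\{|\Pi|,|\Pi'|\}$ and $|\partial\Pi/\partial\xi|\le|\Pi|$. We use three facts about polynomials.

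- Substituting values of absolute value at most one cannot increase $|\Pi|$.
- If $|\Pi|\le1$, changing such values by at most $\varepsilon$ changes the result by at most $\varepsilon$.
- By the Schwartz–Zippel lemma, substituting random elements of $S$ preserves $|\Pi|$, except with probability at most $\deg\Pi/|S|$.

The rest of this section applies over $F$ and over its extensions by indeterminates.

### 2.1 Forms and lines

Let $P$ be a finite set of *points*, and let $Z_P\subseteq F^P$ consist of the vectors with coordinate sum zero. Write $[ef]=\mathbf 1_f-\mathbf 1_e$ and $\varphi(z)=\sum_e\varphi_ez_e$. Products and quotients of vectors are entrywise.

A *form* is an alternating bilinear form $G$ on $Z_P$. If $G$ is nondegenerate, its *inverse* is the $P\times P$ matrix $A$ defined by $A\varphi\in Z_P$ and $G(A\varphi,z)=\varphi(z)$ for all $z\in Z_P$.

For a sequence of points of odd length, define
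$$\Phi_G(e_0,\dots,e_{2k})=\operatorname{Pf}\big(G([e_0e_i],[e_0e_j])\big)_{1\le i,j\le 2k},\qquad \Phi_G(e_0)=1 .$$
This function is alternating in all its arguments (see Appendix A), and
$$G([ef],[gh])=\Phi_G(e,f,h)-\Phi_G(e,f,g).\tag{1}$$

A *line* is a triple $(a,b,c)$ of two distinct points and a coefficient. For a list $\Omega$ of lines, let
$$\Phi_{G,\Omega}(X)=\sum c_1\cdots c_k\,\Phi_G(X,a_1,b_1,\dots,a_k,b_k),$$
where the sum is over all sublists $(a_i,b_i,c_i)_{i\le k}$ of $\Omega$. Only pairwise disjoint lines contribute, so lines on the same ordered pair may be merged by adding their coefficients.

The *multipliers* of $\Omega$ are $\lambda_e=\Phi_{G,\Omega}(e)$. Let $\Omega^\lambda$ be the list with coefficients $c\lambda_a\lambda_b$. We also regard $\Omega$ as the matrix given by $\Omega\varphi=\sum c(\varphi_a\mathbf 1_b-\varphi_b\mathbf 1_a)$.

**Lemma 1.** Suppose that all multipliers are nonzero.

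1. There is a unique form $G\oplus\Omega$ with $\Phi_{G\oplus\Omega}(X)=\Phi_{G,\Omega}(X)/\prod_{e\in X}\lambda_e$ for all $X$.
2. The vector $\kappa=\Omega\lambda$ lies in $Z_P$, and $\lambda(z)=G(\kappa,z)$ for all $z\in Z_P$.
3. If $G$ has inverse $A$, then $G\oplus\Omega$ has inverse $\Lambda(A-\Omega)\Lambda$, where $\Lambda=\operatorname{diag}(\lambda)$.

We call this operation *inserting* $\Omega$. By item 1, inserting $\Omega$ and then $(\Omega')^\lambda$ is the same as inserting both lists at once, and the multipliers multiply. Insertion also commutes with restriction to any set containing the endpoints of the lines.

### 2.2 Ultrametrics

Let $d$ be an ultrametric on $P$ whose distances between distinct points are integer powers of two. For $e\ne f$ and $g\ne h$, define
$$\rho(ef,gh)=\frac{d(e,f)\,d(g,h)}{\operatorname{diam}\{e,f,g,h\}},\qquad 
\|G\|_d=\max\frac{|G([ef],[gh])|}{\rho(ef,gh)},\qquad \|\Omega\|_d=\max|c|\,d(a,b).$$
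Errors in forms and lists are measured in these norms. Changing all distances by a factor of at most $2^\Delta$ changes the norms by a factor of at most $2^{3\Delta}$. Moreover,
$$d(e,a),\,d(e,b)\le d(e,f)\quad\Longrightarrow\quad\rho(ab,gh)\le\rho(ef,gh).\tag{2}$$
Indeed, if $\operatorname{diam}\{e,f,g,h\}=d(e,f)$, the right side is $d(g,h)$. Otherwise the two diameters are equal, and $d(a,b)\le d(e,f)$.

Order the points $e_1,e_2,\dots$ so that every ball is an interval. Put
$$\tau_i=[e_ie_{i+1}],\qquad d_i=d(e_i,e_{i+1}),\qquad D_{ij}=D_{ji}=\max\{d_i,\dots,d_j\}\quad(i\le j).$$
We store $G$ as the matrix $G_{ij}=G(\tau_i,\tau_j)$. By (2), $\|G\|_d=\max|G_{ij}|D_{ij}/(d_id_j)$.

If $G$ has inverse $A$, applying $A$ to the indicator vector of $\{e_l:l>j\}$ gives
$$(G^{-1})_{ij}=\sum_{k\le i,\ l>j}A_{e_ke_l}\qquad(i<j).\tag{3}$$
Every pair in this sum has distance at least $D_{ij}$.

The next lemma shows why these norms permit truncation. We prove Lemmas 1 and 2 in Appendix A.

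**Lemma 2.** Suppose $\|G\|_d,\|\Omega\|_d\le1$, and let $\mu=\min_e|\lambda_e|$. Then $|\lambda_e|\le1$ for all $e$, and $\|G\oplus\Omega\|_d\le\mu^{-4}$ if $\mu>0$. Perturbing $G$ and $\Omega$ by at most $\varepsilon\le1$ changes each multiplier by at most $\varepsilon$. If $\varepsilon<\mu$, it changes $G\oplus\Omega$ by at most $\varepsilon\mu^{-5}$.

## 3 Sketch-based framework and its applications

Let $P=V\cup\{o\}$ for a new point $o$, and orient each edge as $\ell=(a_\ell,b_\ell)$. Given a form $G$ and $c\in F^E$, let $\Pi_e(x)$ be the multiplier at $e$ of the lines
$$\big(a_\ell,\ b_\ell,\ c_\ell(x_\ell-1)\big)\qquad(\ell\in E).$$
Each $\Pi_e$ is multilinear in the indeterminates $x_\ell$, and $\Pi_e(\mathbf 1)=1$. Write $x^M=\prod_{\ell\in M}x_\ell$. The following lemma is proved in Appendix B.

**Lemma 3.** In $O(n^\omega)$ time we can compute, with high probability, $G^0$ and $c^0$ over $\mathbb K$ with the following properties. Every $\Pi^0_e$ has degree at most $r/2$, and the monomials of $\Pi^0_o$ are exactly the $x^M$ for feasible matchings $M$.

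Fix these data. For $u\in\mathbb Z_{\ge0}^E$ and $M\subseteq E$, let $u_e(M)=\sum_{\ell\in M}u_\ell$ if $x^M$ occurs in $\Pi_e^0$, and $u_e(M)=\infty$ otherwise. The *potential* $y(u)\in\mathbb Z^P$ is given by $y_e(u)=\min_Mu_e(M)$. In particular, $y_o(u)$ is the optimal value.

**Definition 1.** A *sketch of precision $N$ for $u$* is a triple $(G,d,c)$ such that $\|G\|_d\le1$, $|c_\ell|\,d(a_\ell,b_\ell)\le1$ for all $\ell$, and
$$\min\{\operatorname{val}\pi_{e,M},\,N\}=\min\{u_e(M)-y_e(u),\,N\}\qquad\text{for all }e,M,$$
where $\pi_{e,M}$ is the coefficient of $x^M$ in $\Pi_e$.

By Lemma 2, errors of size $2^{-N}$ preserve this property. A sketch can therefore be stored in $O(n^2N)$ space. With all distances equal to one, the data of Lemma 3 form a sketch for $u=0$ of any precision.

Our warm-start theorem is as follows. We prove it in Section 4.

**Theorem 1.** Let $u\le u'$, and suppose $\eta=\|y(u')-y(u)\|_\infty<N\le n^{O(1)}$. From a sketch of precision $N$ for $u$, we can compute a sketch of precision $N-\eta$ for $u'$ in $\tilde O(n^\omega N)$ time. The failure probability is $n^{O(1)}/|S|$.

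**Theorem 2.** The following guarantees hold with high probability.

1. A minimum-weight feasible matching can be found in $\tilde O(rn^\omega\log(W+2))$ time.
2. A prediction $\hat w\in[0,W]^E$ can be preprocessed within the same time so that, given $w$, a minimum-weight feasible matching can be found in $\tilde O(rn^\omega\log(\|w-\hat w\|_\infty+2))$ time.

*Proof.* The first claim is the case $\hat w=0$ of the second.

Let $N=3r$. Replacing $t$ with $t^2$ and $d$ with $d^2$ turns a sketch of precision $N$ for $u$ into one of precision $2N$ for $2u$. If $0\le u'-2u\le5$ entrywise, the degree bound in Lemma 3 gives $\|y(u')-y(2u)\|_\infty\le5r/2<N$. Theorem 1 then produces a sketch of precision $N$ for $u'$ in $\tilde O(rn^\omega)$ time. We call this a *round*.

For $j\ge0$, let $v^j=\max\{0,\lfloor\hat w/2^j\rfloor-1\}$, entrywise. Then $0\le v^j-2v^{j+1}\le2$, and $v^j=0$ once $2^j>W$. Preprocessing computes sketches for all $v^j$ in $O(\log(W+2))$ rounds.

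Given $w$, let $L$ be the least integer with $2^L>n^5$. Put $\tilde w=2^Lw+z$, where $z$ is uniform in $\{1,\dots,n^4\}^E$. By the isolation lemma [16], with probability at least $1-n^{-2}$ there is a unique feasible matching $M^*$ minimizing $\tilde w$. It also minimizes $w$.

Let $j\ge0$ be the least integer with $2^j\ge\|w-\hat w\|_\infty$. We have
$$v^j\le\lfloor w/2^j\rfloor=\lfloor\tilde w/2^{L+j}\rfloor\le v^j+2 .$$
Hence $L+j$ rounds lead from $v^j$ through the vectors $\lfloor\tilde w/2^i\rfloor$, for $i=L+j-1,\dots,0$.

The last sketch satisfies $\Pi_o\equiv x^{M^*}\pmod t$, because $\Pi_o(\mathbf 1)=1$. Thus $\ell\in M^*$ exactly when
$$\frac{\partial\Pi_o}{\partial x_\ell}(\mathbf 1)=c_\ell\,G([a_\ell b_\ell],[a_\ell o])$$
is nonzero modulo $t$. These values can all be read off in $\tilde O(n^2N)$ time (Appendix C).

Finally, Section 4 shows that Theorem 1 changes distances by a factor of $2^{O(N)}$. All exponents therefore have $O(\log(n+W))$ bits. ∎

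### 3.1 Weighted linear matroid parity and matching

Let $B$ be a matrix of full row rank $r$, with row set $U$ and column set $V$. Put
$$Q=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}.$$
The feasible sets are the column bases of $B$. If $E$ partitions $V$ into pairs, we obtain the minimum-weight parity base problem of [12]. A general graph gives linear matroid matching. Every feasible matching has $r/2$ edges, so negative weights can be removed by a shift. This proves the first two rows of Table 1.

### 3.2 Weighted linear delta-matroid parity and intersection

The usual twist representation of a linear delta-matroid can be converted to ours, with linear size, in $O(n^\omega)$ time [14]. Parity is the case in which $E$ partitions $V$. For intersection, take the direct sum of the two delta-matroids and pair the two copies of each element. In both cases, twisting by a pair lets us negate its weight, so weights may have either sign. Taking $r=n$ proves the last row of Table 1.

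## 4 Moving a sketch

Raising the weights amounts to inserting lines. The resulting form may have norm greater than one, so we need a new ultrametric. We first construct one, and then show how to carry out the construction quickly.

### 4.1 Saturation

Let $G$ be a nondegenerate form over $F$. Call a list $\Omega$ *generic* if its multipliers are nonzero and its $m$th coefficient is $c'_m+c_m\xi_m$, with $c_m,c'_m\in F$ and distinct indeterminates $\xi_m$. The *strength* of line $m$, with endpoints $a,b$, is $s_m=|c_m\lambda_a\lambda_b|$.

Write $H=G\oplus\Omega$ and define
$$d_\Omega(e,f)=\max_g|\Phi_H(e,f,g)|=\max_{g,h}|H([ef],[gh])|.$$
This is an ultrametric, since $H$ is nondegenerate by Lemma 1.

**Lemma 4.** Let $\Omega$ be generic.

1. Every line $m$, with endpoints $a,b$, satisfies $s_m\,d_\Omega(a,b)\le1$.
2. For all $e,f$, it also satisfies $s_m\,|H([ab],[ef])|\,d_\Omega(a,e)\le d_\Omega(e,f)$.
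3. Appending a line $(a,b,c\xi)$, with a new indeterminate $\xi$ and strength at most $1/d_\Omega(a,b)$, preserves every $|\lambda_e|$ and decreases no distance.

*Proof.* Write $\partial=\partial/\partial\xi_m$, $\gamma=\Phi_H$, and $\Gamma_{ef}=\gamma(a,e,f)$. Put
$$\varphi_e=\partial\lambda_e/\lambda_e=c_m\lambda_a\lambda_b\,\gamma(a,b,e).$$
Then $|\varphi_e|\le1$, which proves item 1.

Neither $\Phi_{G,\Omega}(a,e,f)$ nor $\lambda_a$ involves $\xi_m$. Hence $\partial\Gamma_{ef}=-(\varphi_e+\varphi_f)\Gamma_{ef}$. Differentiating $\gamma(e,f,g)=\Gamma_{ef}+\Gamma_{fg}+\Gamma_{ge}$ gives
$$-\partial\gamma(e,f,g)=(\varphi_f+\varphi_g)\gamma(e,f,g)+(\varphi_e-\varphi_g)\Gamma_{ef}+(\varphi_e-\varphi_f)\Gamma_{ge}.$$
The left side and the first two terms on the right have absolute value at most $d_\Omega(e,f)$. The last term therefore does too. Item 2 follows because $|\varphi_e-\varphi_f|=s_m|H([ab],[ef])|$ and $\max_g|\Gamma_{ge}|=d_\Omega(a,e)$.

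In item 3, $\lambda_e$ becomes $\lambda_e(1+\xi c\lambda_a\lambda_b\gamma(a,b,e))$, which has the same absolute value. Each $\Phi_{G,\Omega}(e,f,g)$ gains only a multiple of $\xi$, so its absolute value cannot decrease. ∎

To *saturate* $\Omega$, visit the points in any order. At each point $f$ after the first, choose a previously visited point $a$ nearest to $f$ in the current $d_\Omega$. Append a line $(a,f,c\xi)$ with a new indeterminate, where $c$ is the power of $t$ that makes its strength $1/d_\Omega(a,f)$. The appended lines form a spanning tree. Let $d'$ be the final ultrametric.

**Proposition 1.** Saturation has the following properties.

1. The distance between two visited points never changes. It equals the largest distance of an edge on their tree path.
2. Let $X$ be the set of points visited at some time. A point of $X$ nearest to an unvisited point at that time remains nearest to it within $X$.
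3. Every line with endpoints $a,b$ has strength at most $1/d'(a,b)$. Every list $\Omega'$ arising in the process, including the initial one, satisfies $\|G\oplus\Omega'\|_{d'}\le1$.

Item 3 remains true after any substitution of elements of $\mathbb K$ that preserves the absolute values of the multipliers of $\Omega'$.

*Proof.* By items 1 and 3 of Lemma 4, the distance of a tree edge never changes. Suppose $f$ is attached to $a$. For every visited $e$ we have $d_\Omega(f,e)\ge d_\Omega(f,a)$, and hence $d_\Omega(f,e)=\max\{d_\Omega(f,a),d_\Omega(a,e)\}$. By induction this is the maximum on the tree path. Later it cannot decrease, and the ultrametric inequality prevents it from increasing. This proves item 1.

For item 2, let $a\in X$ be nearest to $f$, and let $e\in X$. At that time $d_\Omega(a,e)\le d_\Omega(f,e)$. This persists, because the left side is fixed and the right side cannot decrease. Hence $d_\Omega(f,a)\le d_\Omega(f,e)$ persists as well.

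The bound on strengths is item 1 of Lemma 4. Let $H$ be the final form, and define $\rho$ from $d'$. For a tree edge $ab$, combine item 2 of Lemma 4 with $|H([ab],[ef])|\le\min\{d'(a,b),d'(e,f)\}$. This gives
$$|H([ab],[ef])|\le\rho(ab,ef).$$
Any $[gh]$ is a sum of tree edges lying within distance $d'(g,h)$ of $g$. By (2), $\|H\|_{d'}\le1$.

By (1), $\lambda_e\lambda_f\lambda_g\lambda_hH([ef],[gh])$ is a polynomial in the indeterminates. Setting the later indeterminates to zero, and substituting constants for others, cannot increase its absolute value. The multipliers keep their absolute values, so the remaining claims follow. ∎

### 4.2 Making a form nondegenerate

Let $G$ be a form on $(P,d)$, and let $s\ge0$ be an integer. Between each $e_i$ and $e_{i+1}$, add a *partner* $e_i^*$, and call the enlarged set $P^+$. Let $\pi$ fix $P$ and send $e_i^*$ to $e_i$. Put $\chi(e_i^*)=d_i$ and $\chi=0$ on $P$, and define
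$$d^+(e,f)=\max\{\chi(e),\chi(f),d(\pi e,\pi f)\}\qquad(e\ne f).\tag{4}$$

Let $\sigma_i=[e_ie_i^*]$, and let $\theta_i$ be the power of $t$ with $|\theta_i|=2^{-s}d_i$. Extend $G$ to $G^+$ by setting $G^+(\tau_i,\sigma_i)=\theta_i$ and making all other new pairings of these basis vectors zero.

Taking $\theta_i=0$ instead gives the pullback $\pi^*G$, in which each partner is a copy of its original. By (2),
$$\|\pi^*G\|_{d^+}\le\|G\|_d,\qquad\|G^+-\pi^*G\|_{d^+}\le2^{-s}.$$
Direct substitution shows that $G^+$ has inverse
$$A=\sum_i\frac{\tau_i\sigma_i^\top-\sigma_i\tau_i^\top}{\theta_i}-\sum_{i,j}\frac{G_{ij}}{\theta_i\theta_j}\sigma_i\sigma_j^\top.\tag{5}$$
For $e\ne f$, the entry $A_{ef}$ is a sum of $O(1)$ terms, each of absolute value at most $2^{2s}\max\{1,\|G\|_d\}/d^+(e,f)$.

### 4.3 Fast insertion

**Definition 2.** For an integer $\Delta\ge1$, a triple $(G,d,\Omega)$ is *$\Delta$-tame* if the following holds for every split of $\Omega$ into a prefix $\Omega_1$ and a suffix $\Omega_2$, either possibly empty. The multipliers $\lambda$ of $\Omega_1$ satisfy $|\lambda_e|\ge2^{-\Delta}$, and some ultrametric $d^\circ$ within a factor $2^\Delta$ of $d$ satisfies
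$$\|G\oplus\Omega_1\|_{d^\circ}\le1,\qquad\|\Omega_2^\lambda\|_{d^\circ}\le1.$$

The ultrametrics $d^\circ$ are used only in the analysis.

A *schedule* is an ordered rooted tree of depth $O(\log n)$, with at most four children per node, whose leaves are the lines in order. Each node has a set $R$ of points that contains the sets of its children. A leaf's set contains its endpoints, and the root's set contains all points. The *cost* of a schedule is $\sum|R|^\omega$ over its nodes.

**Proposition 2.** Let $(G,d,\Omega)$ be $\Delta$-tame, with at most two lines per pair. Given the data with error $2^{-p-O(\Delta)}$, we can compute the multipliers and $G\oplus\Omega$ with error $2^{-p}$. The time is $\tilde O(p+\Delta)$ times the cost of a schedule.

The algorithm traverses the schedule depth-first. It needs the set of a node, or the line at a leaf, only on entering that node. At that moment it holds the current form on the parent's set with error $2^{-p}$.

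We prove this in Appendix D.

### 4.4 Proof of Theorem 1

Let $\beta=u'-u$. Add partners to the sketch with $s=N$, and write $d$ for $d^+$. Join each consecutive pair $e,f$ of $P^+$ by a *weak line*. Its coefficient is a new indeterminate times the power of $t$ of absolute value $2^{-N}/d(e,f)$.

For $J\subseteq E$, let $\Omega_J$ consist of the weak lines and one line for each edge $\ell$, with coefficient
$$c_\ell(\xi_\ell t^{\beta_\ell}-1)\quad\text{if }\ell\in J,\qquad c_\ell(\xi_\ell-1)\quad\text{if }\ell\notin J.$$
Let $\lambda^J$ be its multipliers in $G^+$, and let $G_J=G^+\oplus\Omega_J$.

**Bounds on the multipliers.** By Lemma 2, $\lambda^J_e$ is within $2^{-N}$ of the corresponding evaluation of $\Pi_{\pi e}$. Apply Definition 1 to a monomial attaining $y_{\pi e}(u')$. Since $\eta<N$, this gives $2^{-\eta}\le|\lambda_e^J|\le1$. Considering all monomials gives
$$\operatorname{val}\lambda_e^E=y_e(u')-y_e(u)\qquad(e\in P).\tag{6}$$
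Every prefix of $\Omega_\emptyset$ has multipliers of absolute value exactly one. They are at most one by Lemma 2, and a substitution of zeros and ones makes them equal to one.

**Bounds on the ultrametrics.** Let $d'_J$ be obtained by saturating $\Omega_J$. We claim
$$2^{-2N}d\le d_{\Omega_J}\le d'_J\le2^{3N}d.\tag{7}$$
A weak line on $e,f$ has strength at least $2^{-3N}/d(e,f)$. Proposition 1 gives the upper bound for consecutive points, and hence for all pairs. The middle inequality is item 3 of Lemma 4.

For the lower bound, Lemma 1, (3), and (5) give $|(G_J^{-1})_{ji}|\le2^{2N}/D_{ij}$. Choose $\tau_i$ between $e$ and $f$ with $d_i=d(e,f)$. Then
$$1=\Big|\sum_jG_J([ef],\tau_j)(G_J^{-1})_{ji}\Big|\le d_{\Omega_J}(e,f)\,\frac{2^{2N}}{d(e,f)} .$$

**Random substitution.** The three phases below fix an order of the lines and a rule for choosing nearest points. Their symbolic execution involves the following polynomials:

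- the multipliers of all prefixes of $\Omega_\emptyset$;
- the multipliers of $\Omega_J$ for all prefixes $J$ of $E$;
- the multipliers and the values $\Phi_{G^+,\Omega'}(e,f,g)$ for all lists $\Omega'$ arising when $\Omega_E$ is saturated.

These are $O(n^4)$ polynomials of degree $O(n)$. We substitute independent random elements of $S$ for all indeterminates. Except with probability $n^{O(1)}/|S|$, all their absolute values are preserved. The numerical saturation then makes the same choices as the symbolic one. Put $\Delta=3N$.

**Phase 1: insert $\Omega_\emptyset$.** The multipliers of all prefixes have absolute value one. By Lemma 2, this insertion is tame with $d^\circ=d$.

For the schedule, number the points. A node is a pair $(I,I')$ of dyadic intervals of equal length. It contains the lines in $I\times I'$, has set $I\cup I'$, and is split into four quadrants. Depth $k$ has at most $4^k$ nodes, with sets of size $O(n/2^k)$. The cost is therefore $\tilde O(n^\omega)$.

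**Phase 2: raise the weights.** With the same schedule, insert the lines with coefficients $c_\ell\xi_\ell(t^{\beta_\ell}-1)$, rescaled by $\lambda^\emptyset$. After a prefix $J$, the form is $G_J$. The absolute value of each remaining rescaled coefficient is at most the strength of the corresponding line of $\Omega_J$. By Proposition 1 and (7), this insertion is tame with $d^\circ=d'_J$. We obtain $G_E$ and $\lambda^E$.

**Phase 3: saturate $\Omega_E$.** A distance is a maximum over all points, whereas a node of a schedule sees only a few. We therefore add a witness point $*$. Choose a fresh random $\zeta\in S^{P^+}$, and extend $G_E$ by treating $\mathbf 1_*$ as $\sum_g\zeta_g\mathbf 1_g/\sum_g\zeta_g$. In each of $d$ and $d'_E$, put $*$ at distance equal to the diameter from every other point.

At any stage of saturation, let $\mu$ be the multipliers relative to $G_E$. They have absolute value one. By multilinearity, the multiplier of $*$ is $\sum\zeta_g\mu_g/\sum\zeta_g$. The current form $H$ treats $*$ as the affine combination with weights $\zeta_g\mu_g/\sum_h\zeta_h\mu_h$.

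Except with probability $n^{O(1)}/|S|$, all these sums have absolute value one, and at every stage
$$|H([ef],[e*])|=\max_g|\Phi_H(e,f,g)|\qquad\text{for all }e,f\in P^+.\tag{8}$$
The weights have absolute value at most one, so $\|H\|_{d'_E}\le1$ continues to hold with $*$ included. The insertion of the tree lines is thus tame with $d^\circ=d'_E$. By (7) and (8), knowing $H$ on a set containing $*$ with error below $2^{-2N}$ determines all distances between its other points exactly.

The schedule repeatedly halves the visiting order, with the first point already visited. A node with interval $I$ has set $I\cup T\cup\{*\}$. Here $T$ contains, for each $f\in I$, one visited point nearest to $f$ when the node is entered.

On entering a child, choose its nearest points from $T$ and the visited part of $I$, breaking ties by index. By item 2 of Proposition 1, these are nearest among all visited points. They lie in the parent's set, so the form held there suffices to choose them. At a leaf, it also determines the new line. Each set has size at most $2|I|+1$, so the cost is $O(n^\omega)$. Item 1 of Proposition 1 recovers $d'_E$ from the tree.

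**Output.** Return the restrictions of $G_E$ and $d'_E$ to $P$, together with
$$c'_\ell=c_\ell\,\xi_\ell\,t^{\beta_\ell}\lambda^E_{a_\ell}\lambda^E_{b_\ell}.$$
The two norm conditions follow from Proposition 1. By Lemmas 1 and 2, the new polynomials satisfy
$$\lambda_e^E\,\Pi'_e(x)\equiv\Pi_e\big((\xi_\ell t^{\beta_\ell}x_\ell)_\ell\big)\pmod{t^N}.$$
On the right, the valuation of the coefficient of $x^M$, capped at $N$, is $\min\{u'_e(M)-y_e(u),N\}$. Dividing by $\lambda_e^E$ and using (6) shows that the output has precision $N-\eta$.

By (7), an error of $2^{-O(N)}$ relative to $d$ suffices to store the output with error $2^{-N}$ relative to $d'_E$. The three phases can therefore use Proposition 2 with $p=O(N)$. The total time is $\tilde O(n^\omega N)$. ∎

## 5 Learning predictions

Suppose that the graph and $Q$ are fixed and the weights are drawn from a distribution. The method of [18] for learning under $\ell_\infty$-loss applies to weight vectors as well. Since our bound is logarithmic in the error, one sample already gives a factor-two guarantee. For independent samples $w,w'$ and any fixed $\hat w$, the triangle inequality and $2+a+b\le(2+a)(2+b)$ yield
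$$\mathbb E\log(2+\|w-w'\|_\infty)\le2\,\mathbb E\log(2+\|w-\hat w\|_\infty).$$

## 6 Conclusion

We have warm-started weighted linear matroid and delta-matroid parity without a discrete convex dual, and used the warm start to obtain a worst-case bound of $\tilde O(rn^\omega\log W)$.

Unlike the algorithm of [12], ours is Monte Carlo and only weakly polynomial. Its predictions also require preprocessing, because a potential alone does not determine a sketch. Finally, a sketch occupies $\Theta(n^2r)$ space, so approaching the unweighted running time would require a smaller representation.

# Appendix

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\Gamma$ be any alternating extension of $G$ to $F^P$. Then
$$\Phi_G(X)=\operatorname{Pf}\begin{pmatrix}0&\mathbf 1^\top\\-\mathbf 1&\Gamma[X]\end{pmatrix}.$$
To see this, subtract the row and column of the first point from those of the other points, and expand along the border. In particular, $\Phi_G$ is alternating.

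First consider one line $(a,b,c)$, and take $\Gamma_{ef}=G([ae],[af])$. Row $a$ of $\Gamma$ vanishes, so $\Phi_G(X,a,b)=\operatorname{Pf}\Gamma[b,X]$. By linearity in the border, $\Phi_{G,\Omega}(X)$ is the displayed Pfaffian with border $\lambda_e=1+c\Gamma_{be}$. Dividing rows and columns by $\lambda_e$ proves item 1, with $G'=G\oplus\Omega$ given by
$$\Gamma'_{ef}=\frac{\Gamma_{ef}}{\lambda_e\lambda_f}.\tag{9}$$
Uniqueness follows from (1).

We next prove the following implication. If $q'\in Z_P$ and $\psi(z)=G'(q',z)$ on $Z_P$, then
$$q:=q'/\lambda+\Omega(\lambda\psi)\in Z_P\quad\text{and}\quad(\lambda\psi)(z)=G(q,z)\ \text{ on }Z_P.\tag{10}$$
For one line, $\lambda_a=\lambda_b=1$. Put $v=q'/\lambda$. By (9),
$$\lambda_e\psi_e=\psi_a(1+c\Gamma_{be})+\Gamma(v,\mathbf 1_e)=\psi_a+\Gamma(q,\mathbf 1_e).$$
Also, $\psi_a-\psi_b=\Gamma(\mathbf 1_b,v)$. Hence
$$\sum_eq_e=\sum_ev_e+c\Gamma(\mathbf 1_b,v)=\sum_e\lambda_ev_e=0 ,$$
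which proves (10) for one line.

For several lines, first regard their coefficients as indeterminates. All intermediate multipliers are then nonzero, since their constant terms are one. Item 1 and (10) follow by inserting the lines one at a time, using the matrix identity $\Omega^\lambda=\Lambda\Omega\Lambda$. Both statements are rational identities whose denominators involve only the final multipliers. They therefore specialize to the given coefficients.

Item 2 is (10) with $q'=0$ and $\psi=\mathbf 1$. If $G$ has inverse $A$, then (10) says $q'=\Lambda(A-\Omega)\Lambda\psi$. Taking $\psi=0$ shows that $G'$ is nondegenerate, and item 3 follows. ∎

*Proof of Lemma 2.* First consider one line $(a,b,c)$ whose multipliers all have absolute value one. By (9), $G'([ef],[gh])=G(z_{ef},z_{gh})$, where
$$z_{ef}=\lambda_f^{-1}[ef]+\alpha_{ef}[ae],\qquad\alpha_{ef}=\lambda_f^{-1}-\lambda_e^{-1}.$$
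We have
$$|\alpha_{ef}|=|c\,G([ab],[ef])|\le\frac{d(e,f)}{\max\{d(e,f),d(a,e)\}}.$$
For $a\ne e$, this implies $|\alpha_{ef}|\,\rho(ae,gh)\le\rho(ef,gh)$ for all $g\ne h$. If $d(a,e)\le d(e,f)$, use (2). Otherwise use $\operatorname{diam}\{a,e,g,h\}\ge\operatorname{diam}\{e,f,g,h\}$. Applying this inequality in each argument bounds all four terms of $G(z_{ef},z_{gh})$ by $\rho(ef,gh)$. Hence $\|G'\|_d\le1$.

Now make all the data generic. Let each $G_{ij}$ with $i<j$, and each line coefficient, be a separate indeterminate times the power of $t$ of the largest permitted absolute value. Insert the lines one at a time. Each multiplier $1+c\,\Phi(a,b,e)$ has absolute value one, because the second term has absolute value at most one and is a multiple of a new indeterminate. By the previous paragraph, the final form has norm at most one.

Thus $\lambda_e$ and $\lambda_e\lambda_f\lambda_g\lambda_h\,(G\oplus\Omega)([ef],[gh])$ are polynomials in the normalized data, of absolute value at most $1$ and $\rho(ef,gh)$ respectively. Substituting the actual data gives the two bounds. A perturbation changes these polynomials by at most $\varepsilon$ and $\varepsilon\rho(ef,gh)$. If $\varepsilon<\mu$, each multiplier has relative change at most $\varepsilon/\mu<1$, and division gives the last claim. ∎

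## B Proof of Lemma 3

Let $V'$ be a copy of $V$. Define an alternating matrix $\mathcal A(x)$ on $V'\cup V\cup U$. Its block on $V\cup U$ is $Q$, its $(a'_\ell,b'_\ell)$ entry is $x_\ell$, and its $(v',v)$ entry is one. All other entries not determined by skew-symmetry are zero. Expanding the Pfaffian gives
$$\operatorname{Pf}\mathcal A(x)=\sum_{M\text{ a matching}}\pm x^M\operatorname{Pf}Q[V(M)\cup U].$$

Choose $c^0\in S^E$ at random. Then $A=\mathcal A(c^0)$ is nonsingular with high probability. Let $\Gamma$ be the block of $(A^{-1})^\top$ on $V'$, and define $G^0([oa],[ob])=\Gamma_{a'b'}$.

For alternating $Y$, the Pfaffian sum formula and Jacobi's complementary minor identity give
$$\operatorname{Pf}(A+Y)=\operatorname{Pf}A\sum_I\operatorname{Pf}Y[I]\;\operatorname{Pf}\big((A^{-1})^\top[I]\big).$$
Hence $\Pi^0_o(x)=\operatorname{Pf}\mathcal A((c^0_\ell x_\ell)_\ell)/\operatorname{Pf}A$, which has the required monomials.

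If $\Gamma[I]$ is nonsingular, then so is $A$ with the rows and columns $I$ deleted. The same expansion shows that some feasible set contains the originals of $I$. Thus $\operatorname{rank}\Gamma\le r$. Each term of $\Pi^0_e$ that uses $k$ lines contains a Pfaffian of $G^0$ of order $2k$, so it vanishes unless $k\le r/2$. ∎

## C Arithmetic with decaying matrices

We store an element of $F$ as a power of $t$ together with its first $p$ coefficients. Each arithmetic operation takes $\tilde O(p)$ time, and $k\times k$ matrices over $\mathbb K[t]/(t^p)$ can be multiplied in $\tilde O(k^\omega p)$ time [2]. Products and quotients have relative error $2^{-p}$. A sum has error at most $2^{-p}$ times its largest term.

We assemble a sum over a rectangle of a matrix from $O(\log^2n)$ precomputed sums over dyadic subrectangles. No term outside the rectangle enters such a sum. By (2), this evaluates $G([ef],[gh])$ with error at most $2^{-p}\|G\|_d\,\rho(ef,gh)$. Restricting or reordering a form on $k$ points therefore takes $\tilde O(k^2p)$ time.

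For a $k\times k$ matrix $X$, define
$$\|X\|=\max_{i,j}|X_{ij}|\,D_{ij}/d_i .$$
We have $D_{il}\le\max\{D_{ij},D_{jl}\}$ and $d_j\le\min\{D_{ij},D_{jl}\}$. Hence this norm is submultiplicative.

**Lemma 5.** If $\|X\|,\|Y\|\le2^\Delta$, we can compute $XY$ with error $2^{-p}$ in $\tilde O(k^\omega(p+\Delta))$ time.

*Proof.* After scaling and increasing $p$ by $2\Delta$, assume $\Delta=0$.

We partition the index pairs $(i,l)$ into product sets $I\times L$ on which $D_{il}$ depends on only one index. Split the index range at its midpoint $m$. For $i\le m<l$, we have $D_{il}=\max\{D_{im},D_{m+1,l}\}$. Sort the indices by these values and split them at the median. Pairs separated by both splits form $O(1)$ product sets of the required kind. Recurse on the halves of the sorted list, and then on the halves of the index range. With singletons for the diagonal, we obtain $\sum(|I|+|L|)=O(k\log^2k)$.

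On one product set, write $d_i/D_{il}=\alpha_i\beta_l$. For each $j$, let $\gamma_j=\max_{i\in I}|X_{ij}|/\alpha_i$, and discard $j$ if $\gamma_j=0$. Since $|X_{ij}Y_{jl}|\le\alpha_i\beta_l$, we have
$$|X_{ij}|\le\alpha_i\gamma_j,\qquad|Y_{jl}|\le\beta_l/\gamma_j .$$
After scaling rows and columns by powers of $t$, this block is therefore a product of power series matrices modulo $t^p$.

With $s=\max\{|I|,|L|\}$, the product takes $\tilde O((k/s)s^\omega p)\le\tilde O(k^{\omega-1}sp)$ time. Summing over the partition proves the lemma. ∎

**Lemma 6.** If $\|X\|,\|X^{-1}\|\le2^\Delta$, we can compute $X^{-1}$ with error $2^{-p}$ in $\tilde O(k^\omega(p+\Delta))$ time. It suffices to know $X$ with error $2^{-p-2\Delta}$.

*Proof.* The last statement follows from the Neumann series, so assume that $X$ is exact. Put
$$Y=X^{-1},\qquad s^*=\lceil\log_2(3k)\rceil,\qquad q=p+(2s^*+3)\Delta.$$

We first compute $Y$ modulo $t^{3q}$. Both $X_0=t^\Delta X$ and $t^{2\Delta}X_0^{-1}$ are matrices over $\mathbb K[[t]]$. The algorithm of [8] computes, in $\tilde O(k^\omega\Delta)$ time, a basis $B$ of degree at most $2\Delta$ for the module of polynomial row vectors $v$ with $vX_0\equiv0\pmod{t^{2\Delta}}$.

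The rows of $t^{2\Delta}X_0^{-1}$ lie in the $\mathbb K[[t]]$-span of $B$. Hence $C=t^{-2\Delta}BX_0$ is invertible over $\mathbb K[[t]]$. Ordinary power series inversion now gives $Y=t^{-\Delta}C^{-1}B$ modulo $t^{3q}$. Call this truncation $Y_0$.

Let $\nu(i,j)=\log_2(D_{ij}/d_i)$. It is a sum of gaps between consecutive distinct values among $\log_2d_1,\dots,\log_2d_k$. Let $\bar\nu(i,j)$ be the same sum with each gap capped at $3q$.

Every gap counted by $\nu(i,l)$ is counted by $\nu(i,j)$ or by $\nu(j,l)$. Indeed, if the gap lies above $\log_2D_{ij}$, then it lies above $\log_2d_j$ and below $\log_2D_{jl}$. Consequently, for any indices $i,j,j',l$,
$$\nu(i,j)+\nu(j,j')+\nu(j',l)-\nu(i,l)\ \ge\ \bar\nu(i,j)+\bar\nu(j,j')+\bar\nu(j',l)-\bar\nu(i,l)\ \ge\ 0.\tag{11}$$

Obtain $Y_{s+1}$ by computing $2Y_s-Y_sXY_s$ with error $2^{-q}$, using Lemma 5. Then replace with zero each entry $(i,l)$ whose absolute value exceeds $2^{\Delta-\nu(i,l)}$. The error $E_s=Y-Y_s$ always satisfies $\|E_s\|\le2^\Delta$.

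Put $q_s=q-(2s+3)\Delta$ and $L_s=(2^s+1)q$. We claim that, for $s\le s^*$,
$$|(E_s)_{il}|\le2^{-q_s-\nu(i,l)}\qquad\text{whenever }\bar\nu(i,l)\le L_s .$$
For $s=0$, the condition implies $\nu(i,l)=\bar\nu(i,l)\le2q$, so the claim holds.

Before rounding, the next error is $E_sXE_s$. Consider a term $(E_s)_{ij}X_{jj'}(E_s)_{j'l}$ with $\bar\nu(i,l)\le L_{s+1}$.

- If $\bar\nu(i,j)\le L_s$ or $\bar\nu(j',l)\le L_s$, the induction hypothesis bounds the term by $2^{-q_s+2\Delta-\nu(i,l)}$.
- Otherwise, the left side of (11) is at least $2L_s-L_{s+1}=q$. The term is then at most $2^{3\Delta-q-\nu(i,l)}$.

Both bounds suffice. These entries are not replaced with zero, because $q_{s+1}\ge0$. This proves the claim.

Finally, $\bar\nu\le3qk\le L_{s^*}$ and $q_{s^*}=p$, so $Y_{s^*}$ has the required accuracy. ∎

## D Proof of Proposition 2

**Stability.** Let $(G,d,\Omega)$ be $\Delta$-tame. All intermediate forms have $d$-norm at most $2^{3\Delta}$. By Lemma 2, all multipliers have absolute value at most one. Tameness is therefore inherited by any consecutive sublist, rescaled and started from the form preceding it. It is also inherited under restriction.

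Perturb $G$ and $\Omega$ by $\varepsilon\le2^{-15\Delta}$. Apply Lemma 2 with the ultrametric $d^\circ$ of the empty prefix. Every multiplier changes by at most $2^{3\Delta}\varepsilon$, and every intermediate form changes by at most $2^{11\Delta}\varepsilon$ in $d$-norm. In each of the other norms $\|\cdot\|_{d^\circ}$, the change is at most $2^{14\Delta}\varepsilon\le1$. The multipliers keep their absolute values, and the perturbations of the lines have $d^\circ$-norm at most one. Hence the perturbed triple is again $\Delta$-tame.

The pullback $\pi^*G$ is tame as well: extend each $d^\circ$ by (4), using the same $\chi$ as for $d$. By the preceding paragraph, adding partners with $s=15\Delta$ preserves $\Delta$-tameness. We use this value of $s$ below.

**Updating a form.** Consider a tame triple on $k$ points whose lines have endpoints in $R$. Let $\tau_i^R$ and $d_i^R$ refer to consecutive points of $R$, and write $\kappa=\Omega\lambda=\sum_i\kappa_i\tau_i^R$.

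Item 2 of Lemma 1, applied to $(G|_R)^+$, gives
$$\kappa_i=(\lambda_{e_i^*}-\lambda_{e_i})/\theta_i .\tag{12}$$
Thus $|\kappa_i|\le2^{15\Delta}/d_i^R$, and the multipliers on $R^+$ determine $\kappa$. For a single line $(a,b,c)$, we have directly $\kappa=c[ab]$ and $\lambda_a=1$.

Given $\kappa$ and one multiplier $\lambda_e$ with $e\in R$, add partners to the whole set of $k$ points and proceed as follows.

1. For every point $f$, compute $\lambda_f=\lambda_e+\sum_i\kappa_iG^+(\tau_i^R,[ef])$. Each term has absolute value $2^{O(\Delta)}$.
2. Compute the off-diagonal entries of $A'=\Lambda(A-\Omega)\Lambda$ using (5). Each term of $A'_{fg}$ has absolute value at most $2^{O(\Delta)}/d^+(f,g)$.
3. Let $H=G^+\oplus\Omega$. Compute $H^{-1}$ from $A'$ by (3). Each term of its $(i,j)$ entry has absolute value at most $2^{O(\Delta)}/D_{ij}$.
4. Let $T$ be the diagonal matrix of powers of $t$ with $|T_{ii}|=d_i$, and put $X=TH^{-1}$. Step 3 gives $\|X\|\le2^{O(\Delta)}$. Tameness gives $\|X^{-1}\|=\|H\|_{d^+}\le2^{3\Delta}$. Compute $H=X^{-1}T$ by Lemma 6, and discard the partners.

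These bounds show that each step amplifies normalized errors by at most $2^{O(\Delta)}$. Multipliers on $R^+$ with error $2^{-p-O(\Delta)}$ therefore yield all multipliers and $G\oplus\Omega$ with error $2^{-p}$. The time is $\tilde O(k^\omega(p+\Delta))$.

**Recursion.** A call at a node processes its children in order. For a leaf, it performs the update directly. For any other child with set $R$, it restricts the current form to $R$, adds partners, and recursively computes the multipliers with error $2^{-p-O(\Delta)}$. It then uses (12) and performs the update.

Each call also maintains the multipliers accumulated since the start of the whole insertion. It rescales a line by these when the line is revealed. No line or set is needed before its node is entered.

A call with target error $2^{-p}$ computes each restriction and update with error at most $2^{-p-16\Delta}$, and treats the rounded result as exact. Since the original lines have $d$-norm at most $2^\Delta$, this perturbs the remaining instance by at most $2^{-p-15\Delta}$. By stability, that instance stays $\Delta$-tame, and every later form and multiplier changes by at most $2^{-p}$.

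Errors combine by taking a maximum. The output therefore has the required accuracy. Applying the same argument along the ancestors of a node shows that the form held at that node, restricted to its set, is within $2^{-p}$ of the exact current form.

The precision grows by $O(\Delta)$ per level, so it never exceeds $p+O(\Delta\log n)$. A node with set $R$ performs at most four updates on $O(|R|)$ points. The total time is $\tilde O\big((p+\Delta)\sum|R|^\omega\big)$. ∎
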